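# Whittle–Matérn Random Maps between Riemannian Manifolds and Inference on Their Rates of Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** A field of directions, axes or rotations over a curved domain is a map between two manifolds, and inference on its rates of change requires a probability law on differentiable maps. The obvious candidate is a vector-valued Whittle–Matérn process conditioned to lie on the response manifold. We impose the condition through a quadratic penalty of increasing strength, on a closed $p$-dimensional domain and for smoothness $\nu>4p$. For every $p\ge2$ the result degenerates: a sphere-valued field, for example, becomes constant. For $p\le3$ we prove that one explicit local correction removes this effect and yields a limit law, for every closed response manifold. The limit charges every homotopy class and is Whittle–Matérn in the tangent directions at fine scales. It is a Markov random field when $\nu+p/2$ is an integer. As a prior, it gives posterior contraction at the classical minimax rates for the map and its derivatives.

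## 1. Introduction

Whittle–Matérn processes are the standard model for a real-valued field on a compact Riemannian manifold (see, e.g., Lindgren et al., 2011; Borovitskiy et al., 2020). They respect isometries, their smoothness is set by a parameter $\nu$, and they are Markov for suitable $\nu$. Li, Halder and Banerjee (2026) use them for Bayesian inference on derivatives along vector fields. They close by proposing an extension to random maps $Z:\mathcal M\to\mathcal N$ between manifolds, with the differential of $Z$ as the rate of change. The first difficulty is that one needs a Whittle–Matérn law for such maps.

Existing statistical models push a Gaussian process through a nonlinear transformation. Rolling uses the ordering of a one-dimensional domain (Preston et al., 2025). Wrapping stays in the homotopy class of a base map (Mallasto and Feragen, 2018). Projection is discontinuous where the latent field has no unique nearest point in $\mathcal N$ (see, e.g., Wang and Gelfand, 2014; Fischer and Wendland, 2026, use projection for deterministic approximation). Laws on spaces of maps also arise from stochastic flows (Baxendale, 1976). None of these is defined by restricting the Whittle–Matérn energy to $\mathcal N$-valued maps.

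Such a restriction is understood in two settings. Chen et al. (2024) condition Gaussian measures on finitely many nonlinear constraints. Sidorova et al. (2004) confine Brownian motion to a shrinking tube around a submanifold and obtain a limit without any correction (see also Andersson and Driver, 1999). On domains of higher dimension the corresponding object is called a higher-derivative nonlinear sigma model. It has been studied in perturbation theory (see, e.g., Percacci and Zanusso, 2010; Gubser et al., 2019). We know of no rigorous construction of it for a general curved target.

We give such a construction on curves, surfaces and three-dimensional domains. A stiff constraint weights each configuration by a determinant, as Fixman (1974) observed in finite dimensions. Here the logarithm of the determinant is asymptotically a multiple of a Dirichlet energy, and the multiple diverges exactly when $p\ge2$. We compute it, cancel it, and prove convergence by an integration by parts that compares neighboring penalty strengths.

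Section 2 defines the model, and Section 3 states the results on existence, collapse, regularity and the Markov property. Section 4 treats Bayesian inference and Section 5 gives examples. All proofs are in the appendices.

## 2. Gaussian processes constrained to a manifold

Let $\mathcal M$ be a closed connected smooth Riemannian manifold of dimension $p$, and let $\{\lambda_l,f_l\}$ be the orthonormal eigensystem of $-\Delta_g$. Let $\mathcal N\subset\mathbb R^d$ be a closed connected smooth submanifold of dimension $q\ge1$. By Nash's theorem, every closed Riemannian manifold has such a realization. Throughout,
$$\alpha>0,\qquad \nu>4p,\qquad s=\nu+p/2,\qquad L=\alpha^2-\Delta_g,\qquad A=L^s .$$
We call $\omega_l=(\alpha^2+\lambda_l)^{1/2}$ the frequency of $f_l$. The norm of $L^2(\mathcal M,\mathbb R^d)$ is $\|\cdot\|$, and $\|v\|_{H^r}=\|L^{r/2}v\|$.

Let $\gamma$ be the law of $X=\sum_l\omega_l^{-s}\varphi_lf_l$, where the $\varphi_l$ are independent $N(0,I_d)$. Its coordinates are independent spectral Whittle–Matérn processes, and $X\in H^r$ for $r<\nu$. A variance parameter can be absorbed by rescaling $\mathcal N$.

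In a fixed tube around $\mathcal N$, let $\pi(y)$ be the nearest point of $\mathcal N$, and let $\mathcal P(y)$ be the orthogonal projection onto the normal space at $\pi(y)$. Extend both to smooth compactly supported functions on $\mathbb R^d$, keeping $\mathcal P$ positive semidefinite. Using the Frobenius norm for matrices, define
$$\mathcal D(X)=\int_{\mathcal M}\operatorname{dist}(X,\mathcal N)^2\,dV_g,\qquad \mathcal E(X)=\int_{\mathcal M}|\nabla(\mathcal P\circ X)|^2\,dV_g .$$
The penalized laws are
$$\mu_{t,\beta}(dX)\propto\exp\{-\tfrac t2\mathcal D(X)+\beta\,\mathcal E(X)\}\,\gamma(dX),\qquad t>0,\ \beta\in\mathbb R. \tag{2.1}$$
Plain conditioning corresponds to $\beta=0$ and $t\to\infty$.

These laws are well defined. Indeed, if $\vartheta$ is smooth, bounded and increasing, with $\vartheta'=1$ on a large interval, then
$$\mathcal E(X)\le C\sum_i\int\vartheta'(X^i)|\nabla X^i|^2=-C\sum_i\int\vartheta(X^i)\Delta_gX^i\le C'\|X\|_{H^2}. \tag{2.2}$$

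Let $v_p$ be the volume of the unit ball in $\mathbb R^p$, and put $a_p=(p-2)/(2s)$. Define
$$c_p=\frac{s\,v_p}{(2\pi)^p}\int_0^1y^{a_p}(1-y)^{1-a_p}\,dy,\qquad
\kappa(t)=\begin{cases}0,&p=1,\\[2pt] \dfrac{\nu+1}{16\pi}\log t,&p=2,\\[6pt] \dfrac{s\,c_p}{p-2}\,t^{a_p},&p\ge3.\end{cases}$$

## 3. Existence and Regularity

### 3.1. The limit law

**Theorem 3.1 (Existence).** *Let $p\le3$ and $\beta_0\in\mathbb R$. As $t\to\infty$, $\mu_{t,\kappa(t)+\beta_0}$ converges weakly in $H^r$, for every $r<\nu$, to a probability measure $\mu$ with the following properties.*

1. *For $p/2<r<\nu$, its support in $H^r$ is exactly $H^r(\mathcal M,\mathcal N)$. In particular, every homotopy class has positive probability.*
2. *It does not depend on the extension of $\mathcal P$. It is invariant under isometries of $\mathcal M$ and under orthogonal transformations that preserve $\mathcal N$.*
3. *Adding $\delta$ to $\beta_0$ multiplies it by a constant times $e^{\delta\mathcal E}$.*

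We call $Z\sim\mu$ a *Whittle–Matérn random map*. Its realizations are $C^j$ for $j<\nu-p/2$. Hence the derivative process $D_VZ(x)=dZ_x(V_x)\in T_{Z(x)}\mathcal N$ exists pathwise for every vector field $V$.

The next result shows that the correction is necessary and that its coefficient is forced.

**Theorem 3.2 (Collapse).**

1. *For every $p\ge2$, $\mathcal E(X)\to0$ in probability under $\mu_{t,0}$. If $\mathcal N$ lies in a round sphere of $\mathbb R^d$, then $\int|\nabla X|^2\to0$ in probability.*
2. *Let $p\le3$. Under $\mu_{t,\beta(t)}$, $\mathcal E(X)$ tends in probability to $0$ if $\beta(t)-\kappa(t)\to-\infty$, and to $\infty$ if $\beta(t)-\kappa(t)\to+\infty$.*

### 3.2. Fine-scale behavior and the Markov property

Under $\gamma$, $A^{1/2}X$ is white noise. Under $\mu$, the high frequencies of $A^{1/2}Z$ are white noise tangent to $\mathcal N$.

**Theorem 3.3 (Local Whittle–Matérn law).** *Let $Z\sim\mu$. Let $\psi_j$ be bounded in $L^2(\mathcal M,\mathbb R^d)$, with frequencies in $[\Omega_j,(1+o(1))\Omega_j]$, where $\Omega_j\to\infty$. For every $r<\nu$ and every bounded Lipschitz function $\phi$ on $H^r$,*
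$$\mathbb E\Big[\phi(Z)\Big(e^{i\langle Z,A^{1/2}\psi_j\rangle}-e^{-\frac12\|(I-\mathcal P(Z))\psi_j\|^2}\Big)\Big]\to0 .$$
*Almost surely, $Z\in H^r$ for all $r<\nu$ and $Z\notin H^\nu$.*

**Theorem 3.4 (Markov property).** *Let $Z\sim\mu$ and suppose that $s$ is an integer. If $K_1,K_2\subset\mathcal M$ are disjoint closed sets, then $Z|_{K_1}$ and $Z|_{K_2}$ are conditionally independent given $Z$ on $\mathcal M\setminus(K_1\cup K_2)$.*

Conditional independence need not survive a weak limit. The normal fluctuations disappear as $t\to\infty$, and the proof must show that they carry no information between $K_1$ and $K_2$.

## 4. Bayesian Inference

Suppose we observe independent pairs $(x_i,Y_i)$, $i\le n$. The locations have a common density bounded above and away from zero. Given $x_i$, the response $Y_i$ has density $p_{u_0(x_i)}$, where $u_0:\mathcal M\to\mathcal N$ is unknown. We assume that, for all $y,y'\in\mathcal N$,
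$$\int(\sqrt{p_y}-\sqrt{p_{y'}})^2\ge c|y-y'|^2,\qquad \int p_y\Big(\log\frac{p_y}{p_{y'}}\Big)^i\le C|y-y'|^2\quad(i=1,2).$$
Examples are von Mises–Fisher responses with fixed concentration, and additive Gaussian errors in $\mathbb R^d$.

**Theorem 4.1 (Posterior contraction).** *Let $p\le3$ and $u_0\in H^\nu(\mathcal M,\mathcal N)$, and use the prior $\mu$. For each $0\le j<\nu$ there is $C$ such that*
$$\mu\Big(\|Z-u_0\|_{H^j}>Cn^{-(\nu-j)/(2\nu+p)}\ \Big|\ (x_i,Y_i)_{i\le n}\Big)\to0\quad\text{in probability}.$$

These are the minimax rates of real-valued regression (Stone, 1982), with no logarithmic loss. The case $j=1$ bounds $\|D_VZ-D_Vu_0\|$ simultaneously over all vector fields with $|V|\le1$. The case $j>p/2$ shows that the posterior finds the homotopy class of $u_0$.

## 5. Special cases

**Directions on a surface.** For $\mathcal N=\mathbb S^q$ we have $\mathcal P(y)=yy^{\mathrm T}/|y|^2$. When $p=2$, $\beta_0=0$ and $X$ takes values in the tube, the exponent in (2.1) is
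$$-\frac t2\int(|X|-1)^2+\frac{\nu+1}{8\pi}\log t\int\Big|\nabla\frac{X}{|X|}\Big|^2 .$$

A calculation on the flat torus of unit area illustrates the coefficient; it is not used in the proofs. Take $\mathcal N=\mathbb S^1$ and $u(x)=e^{ia\cdot x}$. The component of $X$ along $u$ has spectrum $c_a(\xi)=\frac12\{c(\xi+a)+c(\xi-a)\}$, where $c(\xi)=(\alpha^2+|\xi|^2)^{-s}$. Linearizing the penalty about $u$ produces the factor $\prod_\xi(1+tc_a(\xi))^{-1/2}$. Relative to $a=0$, this factor is $t^{-(\nu+1)|a|^2/(8\pi)+o(1)}$.

**Frames, axes and shapes.** Rotation groups, Stiefel manifolds, Grassmannians and planar shape spaces lie in spheres under their usual matrix embeddings. Plain conditioning therefore makes all their derivatives vanish when $p\ge2$. The corrected law is invariant under their transitive symmetry groups.

## 6. Discussion

The law $\mu$ carries the symmetry, fine-scale behavior and Markov property of the Whittle–Matérn process over to maps between manifolds. It is intrinsic in $\mathcal M$, but its definition uses the embedding of $\mathcal N$.

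Our results have two main restrictions. The condition $\nu>4p$ lets us bound every nonlinear error deterministically. We do not expect it to be sharp, and smaller values, including the $\nu=2$ used in the simulations of Li et al. (2026), are not covered. For $p\ge4$ we prove only collapse, and we expect that existence requires further local corrections. Domains with boundary also remain to be treated.

## Appendix A. Estimates at finite penalty

Fix $r\in(4p,\nu)$. Write $\mu_t$ and $\mathbb E_t$ for the law (2.1) and its expectation when $\beta=\kappa(t)+\beta_0$. In this appendix $p$ is arbitrary. Put
$$\Lambda=t^{1/(2s)},\qquad k=\Lambda^{3/4},\qquad \ell=\Lambda^{1/8},\qquad m=k^{2s}.$$
Note that $s>9p/2$ and $|\beta|\lesssim\Lambda^{p-1}$. All statements are for large $t$, and implied constants do not depend on $t$ or $X$.

Besides the Sobolev and Gagliardo–Nirenberg inequalities, we use three standard facts.

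* **Weyl's law.** Let $N_x(z)=\sum_{\omega_l^2\le z}f_l(x)^2$. Uniformly in $x$ and $z>0$,
$$N_x(z)\lesssim z^{p/2},\qquad \int_0^z\{N_x(y)-(2\pi)^{-p}v_py^{p/2}\}\,dy=O(z^{p/2})$$
(Hörmander, 1968; Duistermaat and Guillemin, 1975; Safarov, 2001).
* **Moser's estimate.** For smooth $G$ and uniformly bounded $v$, $\|G\circ v\|_{H^{2s}}\lesssim1+\|v\|_{H^{2s}}$ (Taylor, 1991, Section 3.1).
* **The Kato–Ponce estimate.** For multiplication by $G$, $\|[A,G]v\|\lesssim\|G\|_{C^1}\|v\|_{H^{2s-1}}+\|G\|_{H^{2s}}\|v\|_\infty$ (Taylor, 1991, Section 3.6).

With $v_l=\int vf_l$, define
$$|v|_\Lambda^2=\sum_l\min(\omega_l^{2s},\Lambda^{2s-2r}\omega_l^{2r})|v_l|^2,\qquad n_\Lambda(v)^2=\Lambda^{2\nu}\|v\|^2+\Lambda^{2\nu-2r}\|v\|_{H^r}^2,$$
and $\mathcal R=|X|_\Lambda^2+t\mathcal D(X)$. Then
$$\|v\|_{H^r}\lesssim|v|_\Lambda\le\Lambda^{p/2}\min\{n_\Lambda(v),\|v\|_{H^\nu}\}.$$

**Lemma A.1.** *We have $\mathbb E_te^{\mathcal R/8}\le e^{C\Lambda^p}$. For each $u_0\in H^\nu(\mathcal M,\mathcal N)$ there is $C$ with $\mu_t\{n_\Lambda(X-u_0)\le C\}\ge e^{-C\Lambda^p}$. Both bounds also hold for $\mu_{t,0}$.*

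*Proof.* Since $2s-2r>p$, Weyl's law gives $\mathbb E_\gamma e^{|X|_\Lambda^2/4}\le e^{C\Lambda^p}$ and
$$\mathbb E_\gamma e^{-\Lambda^pn_\Lambda(X)^2/2}=\prod_l\{1+(\Lambda/\omega_l)^{2s}+(\Lambda/\omega_l)^{2s-2r}\}^{-d/2}\ge e^{-C_1\Lambda^p}.$$
Thus $\gamma\{n_\Lambda^2\le4C_1\}\ge\frac12e^{-C_1\Lambda^p}$.

The part $h$ of $u_0$ with frequencies at most $\Lambda$ satisfies $\|h\|_{H^s}^2\lesssim\Lambda^p$ and $n_\Lambda(u_0-h)\lesssim1$. The Cameron–Martin formula then gives $\gamma\{n_\Lambda(X-u_0)\le C\}\ge e^{-C\Lambda^p}$. On this event $\mathcal R\lesssim\Lambda^p$.

Splitting the norm in (2.2) at frequency $\Lambda^{1/4}$ gives, for every $X$,
$$|\beta|\mathcal E(X)\le C\Lambda^{p-1/2}\|X\|+C\|X\|_{H^r}\le\Lambda^p+\mathcal R/8 .$$
So the unnormalized mass in (2.1) of the preceding event is at least $e^{-C\Lambda^p}$. The unnormalized integral of $e^{\mathcal R/8}$ is at most $e^{\Lambda^p}\mathbb E_\gamma e^{|X|^2_\Lambda/4}$. Both claims follow. ∎

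Let $\mathcal G=\{\mathcal R\le2K\Lambda^p\}$, where $K$ is a large constant on which implied constants may depend. By Lemma A.1, for any given $K_0$ and $C$ we can choose $K$ so that
$$\mathbb E_t\big[\Lambda^C(1+\mathcal R)^C\,1\{\mathcal R\ge K\Lambda^p\}\big]\le e^{-2K_0\Lambda^p}. \tag{A.1}$$

As in paradifferential calculus (Bony, 1981), we linearize the constraint about the low frequencies of $X$. Let $\Pi$ be the projection onto frequencies at most $k$, and set
$$\bar X=\Pi X,\quad u=\pi(\bar X),\quad Y=X-u,\quad P=\mathcal P(\bar X),\quad Q=I-P,\quad B=A+m.$$
Write $F(y)=\frac12\nabla\operatorname{dist}(y,\mathcal N)^2$, which equals $y-\pi(y)$ in the tube, and abbreviate $F(X)$ to $F$. Let $\nabla\mathcal E$ denote the $L^2$ gradient of $\mathcal E$.

**Lemma A.2.** *On $\mathcal G$, both $X$ and $\bar X$ take values in the tube, and the following hold.*

1. *$\|X-\bar X\|_{H^j}\lesssim\Lambda^{p/2}k^{j-s}$ for $0\le j\le r$, and $\|X-\bar X\|_{C^j}\lesssim\Lambda^{p/2}k^{j-\nu}$ for $j\le2$.*
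2. *$\|X\|_{C^j}\lesssim\ell^j$ for $j\le2$, and $\|F\|\lesssim\Lambda^{-\nu}$. If $p\le3$, then $\|F\|_\infty\lesssim\Lambda^{-3p/2}$.*
3. *If $G$ is a fixed smooth function of $\bar X$, then $\|G\|_{C^1}\lesssim\ell$, $\|G\|_{C^j}\lesssim\ell^2k^{j-2}$ for $j\ge2$, and $\|G\|_{H^{2s}}\lesssim\Lambda^{p/2}k^s$.*
4. *$\mathcal E(\bar X)\lesssim\Lambda^{2/9}$ and $|\mathcal E(X)-\mathcal E(\bar X)|\lesssim\Lambda^{-3/2}$.*
5. *Each of the four terms of $e=Au-mY+t(F-PY)-\beta\nabla\mathcal E$ has $L^2$ norm $O(\Lambda^{3s/4+p/2})$.*

*Proof.* Part 1 follows from the definition of $|\cdot|_\Lambda$ and interpolation. The bound on $\|F\|$ follows from $t\mathcal D\lesssim\Lambda^p$.

We have $\|\bar X\|_{C^{4p}}\lesssim\|\bar X\|_{H^s}\lesssim\Lambda^{p/2}=\ell^{4p}$. Let $\delta=\sup\operatorname{dist}(\bar X,\mathcal N)$. Interpolation gives $\|\bar X\|_{C^1}\lesssim(1+\delta)\ell$. Integrating over a ball on which the distance exceeds $\delta/2$, we get
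$$\delta^2\Big(\frac{\delta}{(1+\delta)\ell}\Big)^p\lesssim\mathcal D(\bar X)\lesssim\Lambda^pk^{-2s}.$$
Hence $\delta\to0$, and both maps take values in the tube.

Interpolation now gives $\|\bar X\|_{C^j}\lesssim\ell^j$ for $j\le4p$, and the frequency cutoff gives $\|\bar X\|_{C^j}\lesssim\ell^{4p}k^{j-4p}$ for larger $j$. The same ball argument applied to $X$ gives $\|F\|_\infty^{2+p}\lesssim\ell^p\Lambda^{-2\nu}$. With the chain rule and Moser's estimate, this proves parts 2 and 3.

For part 4, we have $\mathcal E(\bar X)\lesssim\|\bar X\|_{H^1}^2\lesssim\Lambda^{p/s}$, and the difference of energies is $O(\ell^2\|X-\bar X\|_{C^1})$.

For part 5, the terms $Au$ and $mY$ are covered by parts 1–3, and $\|\nabla\mathcal E\|\lesssim\ell^2$. Near $\mathcal N$ we have $DF(z)=\mathcal P(z)+O(\operatorname{dist}(z,\mathcal N))$ and $F(z)=\mathcal P(z)F(z)$. So for nearby $y,z$,
$$|F(y)-\mathcal P(z)(y-\pi(z))|\lesssim|y-z|\{|y-z|+\operatorname{dist}(y,\mathcal N)\}. \tag{A.2}$$
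Therefore $t\|F-PY\|\lesssim t\Lambda^pk^{p/2-2s}=\Lambda^{s/2+11p/8}\le\Lambda^{3s/4+p/2}$. ∎

The remainder $e$ is defined so that
$$AX+tF-\beta\nabla\mathcal E=(B+tP)Y+e. \tag{A.3}$$
Put $R=(B+tP)^{-1}$, $S=B(B+t)^{-1}$ and $T=S^{1/2}$.

**Lemma A.3.** *On $\mathcal G$, for some $\eta\lesssim\Lambda^{-5/8}$, we have the operator bounds $\|tRP\|\le2$, $\|tQRP\|\le2\eta$ and $\|(B+t)RP\|\le2$. Moreover, $(1-\eta^2)\langle Qv,SQv\rangle\le\langle v,Sv\rangle$ for all $v$.*

*Proof.* We have $\|v\|_{H^{2s-1}}\le k^{-1}\|Bv\|$ and $\|v\|_\infty\lesssim k^{p/2-2s}\|Bv\|$. The Kato–Ponce estimate gives
$$\eta:=\|[B,P]B^{-1}\|=\|B^{-1}[B,P]\|\lesssim\ell/k+\Lambda^{p/2}k^{-\nu}\lesssim\Lambda^{-5/8}.$$

Let $v=tRPh$. Pairing $(B+tP)v=tPh$ with $v$ gives $\|Pv\|\le\|h\|$. The same equation gives $Bv=PBv$, so $Qv=QB^{-1}[P,B]v$ and $\|Qv\|\le\eta\|v\|$. This proves the first two bounds. The third follows from $(B+t)RP=P+tQRP$.

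By interpolation, $\|B^{-1/2}[B,P]B^{-1/2}\|\le\eta$. With $\|v\|_B^2=\langle v,Bv\rangle$, this gives $|\langle BPv,Qv\rangle|\le\eta\|Pv\|_B\|Qv\|_B$. Hence $(1-\eta^2)\|Qv\|_B^2\le\|v\|_B^2$. The last claim follows because $t\langle v,Sv\rangle=\min_h\{\|h\|_B^2+t\|v-h\|^2\}$. ∎

The next lemma identifies the correction.

**Lemma A.4.** *There is $a(t)=O(\Lambda^p)$, independent of $X$, such that on $\mathcal G$*
$$t\operatorname{Tr}(RP)=a(t)+c_p\Lambda^{p-2}\mathcal E(X)+O(\Lambda^{p-3-1/36}).$$

*Proof.* Regard $S$ and $T$ as functions of an eigenvalue $z$ of $L$, and put $\rho=z+k^2$. A subscript $a$ means evaluation at $z_a=\omega_a^2$.

*Step 1: reduction to a Hilbert–Schmidt norm.* On the range of $P$, the Woodbury and Schur complement formulas give
$$tPRP=I-(PS^{-1}P)^{-1}=P(I-S)P+PSQ(QSQ)^{-1}QSP .$$
Since $P(x)$ has constant rank, the first term on the right has trace $a(t)=(d-q)\sum_l(1-S_l)=O(\Lambda^p)$. Let $\Theta$ be the trace of the second term.

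For $v=Qv$ we have $\langle v,S^{-1}v\rangle=\sup_h\langle v,Qh\rangle^2/\langle h,Sh\rangle$. Restricting the supremum to $h=Qh$ gives $\langle v,(QSQ)^{-1}v\rangle$. By Lemma A.3,
$$\Theta=(1+O(\eta^2))\,\|T^{-1}QSP\|_{\rm HS}^2. \tag{A.4}$$

*Step 2: negligible weights.* Let $G$ be a fixed smooth function of $\bar X$ with values in a Euclidean space, and let $G_{ab}=\int Gf_af_b$. The $j$-fold commutator $\operatorname{ad}_L^jG$ is a differential operator of order at most $j$. Its coefficients of order $i$ are $O(\|G\|_{C^{2j-i}})$. For $j\ge2$, Lemma A.2(3) therefore gives
$$\sum_b(z_a-z_b)^{2j}|G_{ab}|^2=\|(\operatorname{ad}_L^jG)f_a\|^2\lesssim\ell^4k^{2j-4}\rho_a^j .$$

Put $y_{ab}=|z_a-z_b|/(k\rho_a^{1/2})$. Call a weight $\mathsf w_{ab}$ *negligible* if, for some fixed $J$,
$$|\mathsf w_{ab}|\lesssim(z_a-z_b)^4\rho_a^{-4}S_a(1-S_a)(1+y_{ab})^J.$$
Since $S_a\lesssim\rho_a^2/\Lambda^4$, such a weight satisfies
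$$\sum_{a,b}|\mathsf w_{ab}||G_{ab}|^2\lesssim\ell^4\sum_a\rho_a^{-2}S_a(1-S_a)\lesssim\Lambda^{p-7/2}. \tag{A.5}$$

Differentiation gives $\rho|T'|+\rho^2|T''|\lesssim T(1-S)$. Between $z_a$ and $z_b$, both $\rho/\rho_a$ and its inverse are at most $4(1+y_{ab})^2$. So $T$ and $1-S$ vary there by factors polynomial in $1+y_{ab}$. With $\Psi(z)=\int_z^\infty T'^2$, it follows that the three weights
$$\frac{(T_a-T_b)^4}{T_a^2},\qquad\frac{(T_a-T_b)^4}{T_aT_b},\qquad(z_b-z_a)(\Psi_a-\Psi_b)-(T_a-T_b)^2$$
are negligible. For the third, note that it equals $\frac12\iint\{T'(z)-T'(z')\}^2\,dz\,dz'$, with both variables between $z_a$ and $z_b$.

*Step 3: a sum rule.* Integration by parts gives the Thomas–Reiche–Kuhn identity $\sum_b(z_b-z_a)|G_{ab}|^2=\int|\nabla G|^2f_a^2$. Using the third weight and symmetry in $a,b$, we obtain
$$\|[T,G]\|_{\rm HS}^2=2\int|\nabla G|^2\,\Psi(L)(x,x)\,dV_g+O(\Lambda^{p-7/2}). \tag{A.6}$$
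The left side equals $\iint\tau(x,x')^2|G(x)-G(x')|^2$, where $\tau$ is the kernel of $T-I$.

Write $P_x=P(x)$. Since $|P_x|^2=d-q$,
$$|P_x-P_{x'}|^4=4(d-q)|P_x-P_{x'}|^2-2|P_x\otimes P_x-P_{x'}\otimes P_{x'}|^2,$$
and $|\nabla(P\otimes P)|^2=2(d-q)|\nabla P|^2$. Apply (A.6) to $G=P$ and to $G=P\otimes P$. The main terms cancel, leaving
$$\iint\tau(x,x')^2|P_x-P_{x'}|^4\lesssim\Lambda^{p-7/2}. \tag{A.7}$$

*Step 4: evaluation of the norm.* Let $\Xi=[T,P]=QTP-PTQ$. Then $T^{-1}[S,P]=2\Xi+\Xi'$, where $\Xi'_{ab}=-(T_a-T_b)^2P_{ab}/T_a$. Multiplying on the right by $P$ gives
$$\|T^{-1}QSP\|_{\rm HS}^2=2\|\Xi\|_{\rm HS}^2+4\langle QTP,\Xi'\rangle_{\rm HS}+\|\Xi'P\|_{\rm HS}^2 .$$
The first negligible weight gives $\|\Xi'\|_{\rm HS}^2\lesssim\Lambda^{p-7/2}$.

The kernel of $\Xi'$ takes values in symmetric matrices. The kernel of $QTP$ is $\tau Q_xP_{x'}$, whose symmetric part as a matrix is
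$$\tfrac12\tau(P_{x'}-P_x)+\tfrac12\tau(P_x-P_{x'})^2.$$
The second term contributes $O(\Lambda^{p-7/2})$ to $\langle QTP,\Xi'\rangle_{\rm HS}$, by (A.7) and Cauchy–Schwarz. The first term is the kernel of $\Xi/2$, and symmetrizing in $a,b$ gives
$$\langle\Xi,\Xi'\rangle_{\rm HS}=\frac12\sum_{a,b}\frac{(T_a-T_b)^4}{T_aT_b}|P_{ab}|^2\lesssim\Lambda^{p-7/2}.$$
By (A.6), therefore,
$$\|T^{-1}QSP\|_{\rm HS}^2=4\int|\nabla P|^2\,\Psi(L)(x,x)\,dV_g+O(\Lambda^{p-7/2}). \tag{A.8}$$

*Step 5: the constant.* We have $\Psi(L)(x,x)=\int_0^\infty T'^2N_x\,dz$, where
$$4T'^2=\frac{t^2s^2z^{2s-2}}{(z^s+m)(z^s+m+t)^3}.$$
Let $T_0^2=S_0=z^s/(z^s+t)$. Then $|T'^2-T_0'^2|\le4(k^2/z)^3T_0'^2$, so replacing $T$ by $T_0$ costs $O(\Lambda^{p-7/2})$. Replacing $N_x$ by its leading term then costs $O(\Lambda^{p-4})$, after one integration by parts. Since $4T_0'^2\,dz=s(1-S_0)z^{-1}dS_0$,
$$4\Psi(L)(x,x)=c_p\Lambda^{p-2}+O(\Lambda^{p-7/2}).$$
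Combine this with (A.4), (A.8) and Lemma A.2(4). The largest error is $\eta^2\Lambda^{p-2+2/9}\lesssim\Lambda^{p-3-1/36}$. ∎

**Integration by parts.** Let $\chi=\chi_0(\mathcal R/(K\Lambda^p))$, where $0\le\chi_0\le1$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[3/2,\infty)$. By Lemma A.2, $\chi$ is smooth on $H^r$.

Let $g(X)\in L^2$ be $C^1$ near $\mathcal G$ and bounded on $\mathcal G$, and put $w=Rg$. Suppose that the derivative $Dw$ has bounded trace norm on $L^2$, for $X\in\mathcal G$. For $\phi\in C_b^1(H^r)$, Gaussian integration by parts in each spectral coordinate and (A.3) give
$$\mathbb E_t[\chi\,D\phi\cdot w]=\mathbb E_t\big[\chi\phi\{\langle Y,g\rangle+\langle e,w\rangle-\operatorname{Tr}Dw\}\big]-\mathbb E_t[\phi\,D\chi\cdot w]. \tag{A.9}$$
The sum over coordinates is justified by dominated convergence, because $\|Aw\|$ is bounded on $\mathcal G$. When $\|g\|\le\Lambda^C$, the last term is controlled by (A.1).

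**Lemma A.5.** *For every $K_0>0$ there is $C_0$ such that the following hold for all large $t$ and all $t'\ge t$. Here $\Lambda=t^{1/(2s)}$.*

1. *Let $p\le3$. If $|\phi|\le1$ and $|\phi(X)-\phi(X')|\le b\|X-X'\|+b'\|X-X'\|_{H^r}$, then*
$$|\mathbb E_{t'}\phi-\mathbb E_t\phi|\lesssim\Lambda^{-1/36}+b\Lambda^{-\nu}+b'\Lambda^{r-\nu}.$$
2. *For a Borel set $\mathcal A$, let $\mathcal A^+$ be its closed $C_0$-neighborhood in the norm $n_\Lambda$. Then*
$$\mu_t(\mathcal A)\le J\mu_{t'}(\mathcal A^+)+e^{-K_0\Lambda^p},$$
*where $J=2$ if $p\le3$ and $\log J=t'^{\,(p-3)/(2s)}$ otherwise. If $p\le3$, then also $\mu_{t'}(\mathcal A)\le2\mu_t(\mathcal A^+)+e^{-K_0\Lambda^p}$.*

*Proof.* Take $g=PF$ in (A.9). The field $-w/2$ is then a version of the continuous Kalman update (see, e.g., Reich, 2011). Lemma A.3 gives $\|(B+t)w\|\le2\|F\|$, so
$$\|w\|_{H^j}\lesssim t^{-1}\Lambda^{j-\nu},\qquad0\le j\le r. \tag{A.10}$$
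By Lemma A.2(5), both $t|\langle Y,g\rangle-\mathcal D|$ and $t|\langle e,w\rangle|$ are $O(\Lambda^{p-s/4})=O(\Lambda^{-p/8})$.

With $\dot P=D\mathcal P(\bar X)[\Pi h]$, the derivative of $w$ is
$$Dw[h]=RPh-RP\,D\pi(X)h+R\dot P(F-tw).$$
We bound the trace norms of the last two terms, multiplied by $t$.

* The operator $tRP$ has trace norm $O(\Lambda^p)$, by Lemma A.3. Since $\mathcal P(X)D\pi(X)=0$, we have $\|PD\pi(X)\|_\infty\lesssim\|X-\bar X\|_\infty$. The second term thus contributes $O(\Lambda^{3p/2}k^{-\nu})=O(\Lambda^{-p})$.
* The third term acts on $O(k^p)$ coordinates. We have $\|R\|\le1/m$ and $N_x(k^2)\lesssim k^p$. By Cauchy–Schwarz, it contributes $O(tm^{-1}k^p\Lambda^{-\nu})=O(\Lambda^{-p})$.

For $p\ge2$ we have $2t\kappa'(t)=c_p\Lambda^{p-2}$. For $p=1$, the term $\Lambda^{-1}\mathcal E$ is $O(\Lambda^{-7/9})$. By Lemma A.4, the expression in braces in (A.9) therefore differs from
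$$\mathcal H=\mathcal D-2\kappa'(t)\mathcal E-a(t)/t$$
by at most $\varepsilon_t/t$, where $\varepsilon_t=C\Lambda^{(p-3)_+-1/36}$.

Now $\frac d{dt}\mathbb E_t\phi=-\frac12\operatorname{Cov}_t(\phi,\mathcal H)$. Apply (A.9) to $\phi$ and to the constant $1$, and use (A.1). For $0\le\phi\le1$ we obtain
$$\Big|\frac d{dt}\mathbb E_t\phi+\frac12\mathbb E_t[\chi\,D\phi\cdot w]\Big|\le t^{-1}\big(\varepsilon_t\,\mathbb E_t\phi+Ce^{-2K_0\Lambda^p}\big). \tag{A.11}$$

Integrating (A.11) and using (A.10) proves part 1 for $C^1$ functions. The general case follows by projecting onto finitely many coordinates and mollifying, which preserves the Lipschitz bounds.

For part 2, let $w_\sigma$ be the field at penalty $\sigma\in[t,t']$. By (A.10),
$$n_\Lambda(w_\sigma)\le v(\sigma):=C\sigma^{-1}(t/\sigma)^{(\nu-r)/(2s)}.$$
The integral $\int_t^\infty v$ does not depend on $t$; call it $C_0-1$. Let $\delta(X)$ be the $n_\Lambda$-distance to $\mathcal A$. As above, we may treat it as a smooth $1$-Lipschitz function. Let $\vartheta$ be smooth and decreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

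The function $\phi_\sigma=\vartheta(\delta-\int_t^\sigma v)$ satisfies $\partial_\sigma\phi_\sigma\ge|\chi\,D\phi_\sigma\cdot w_\sigma|$. By (A.11), $y(\sigma)=\mathbb E_\sigma\phi_\sigma$ obeys
$$\sigma y'\ge-\varepsilon_\sigma y-C\exp(-2K_0\sigma^{p/(2s)}).$$
Since $1_{\mathcal A}\le\phi_\sigma\le1_{\mathcal A^+}$, Gronwall's inequality gives the first bound. Using $\vartheta(\delta-\int_\sigma^{t'}v)$ instead gives the opposite differential inequality, and hence the second bound. ∎

## Appendix B. Proofs for Section 3

*Proof of Theorem 3.1.* By Lemma A.5(1), the family $\mu_t$ is Cauchy in the bounded Lipschitz metric on $H^r$. It therefore has a weak limit $\mu$, which is the same for all $r\in(4p,\nu)$. Lemma A.5 passes to $t'=\infty$, after enlarging $C_0$. By Lemma A.1, $\mathcal D\to0$ in probability, so $\mu$ is carried by $\mathcal N$-valued maps.

For $u_0\in H^\nu(\mathcal M,\mathcal N)$, combine Lemma A.1 with Lemma A.5(2), taking $K_0$ large. This gives
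$$\mu\{n_\Lambda(Z-u_0)\le C\}\ge e^{-C\Lambda^p}\quad\text{for all large }\Lambda. \tag{B.1}$$
These sets shrink to $u_0$ in $H^r$. Smooth maps are dense among $\mathcal N$-valued maps in every Sobolev space of order above $p/2$, which proves part 1.

Two extensions of $\mathcal P$ give the same conditional law on $\mathcal G$, and the probability of $\mathcal G$ tends to one under both. So they give the same limit. The symmetries in part 2 preserve $\gamma$ and $\mathcal D$, and at most change the extension. Part 3 follows by taking limits, since $e^{\delta\mathcal E}$ is bounded and continuous for $\delta<0$; the case $\delta>0$ follows by exchanging the two laws. ∎

*Proof of Theorem 3.2.* Take $\beta_0=0$, fix $c>0$, and let $\delta_t=\beta(t)-\kappa(t)$. If $\delta_t<0$, then
$$\mu_{t,\beta(t)}(\mathcal E>2c)\le e^{c\delta_t}/\mu_t(\mathcal E<c).$$
The open set $\{\mathcal E<c\}$ contains a constant map $u_0$. Apply Lemmas A.1 and A.5(2) around $u_0$, starting from a fixed large penalty. For $p\le3$ this bounds $\mu_t(\mathcal E<c)$ away from zero. For $p\ge4$ it gives $-\log\mu_t(\mathcal E<c)=O(\Lambda^{p-3})=o(\kappa(t))$. This proves both assertions that $\mathcal E\to0$.

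Suppose $\mathcal N$ lies in a sphere with center $y_0$. For an $\mathcal N$-valued map $v$, differentiating $\mathcal P(v)(v-y_0)=v-y_0$ gives $\nabla v=(\nabla\mathcal P(v))(v-y_0)$. On $\mathcal G$ we therefore have $\|\nabla\pi(X)\|^2\lesssim\mathcal E(X)$. Also $\|F\|_{H^1}^2\le\|F\|\,\|F\|_{H^2}\lesssim\Lambda^{-\nu}\ell^2$. Since $X=\pi(X)+F$ and $\mu_{t,0}(\mathcal G)\to1$, we get $\|\nabla X\|\to0$ in probability.

If $\delta_t>0$, then $\mu_{t,\beta(t)}(\mathcal E<c)\le e^{-c\delta_t}/\mu_t(\mathcal E>2c)$. By Theorem 3.1, it suffices to show that $\mathcal E$ is unbounded on smooth $\mathcal N$-valued maps. As $\mathcal N$ is compact, $\mathcal P$ is nonconstant along some smooth periodic curve $v:\mathbb R\to\mathcal N$. By the coarea formula, $\mathcal E(v\circ(jf_1))\asymp j^2$ as $j\to\infty$. ∎

*Proof of Theorem 3.3.* We may assume $r>4p$ and, by approximation, $\phi\in C_b^1$. Drop the index $j$, and choose $t$ so that $\Omega^s=\Lambda^{\nu-1/16}$. Then $k=o(\Omega)$. We apply (A.9) with the constant field $g=A^{1/2}\psi$, as in Stein's method. Write
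$$\zeta=\langle X,g\rangle,\qquad\Sigma=\|(I-\mathcal P(X))\psi\|^2,\qquad h=B^{-1}g .$$
Both $\Omega^{-s}g$ and $\Omega^sh$ equal $\psi+o(1)$ in $L^2$.

Since $w=h-tRPh$, Lemma A.3 gives $\|w\|\lesssim\Omega^{-s}$ and $Qw=Qh+o(\Omega^{-s})$. Also
$$\langle w,(B+tP)w\rangle\le\langle g,h\rangle\lesssim1.$$
Hence $\|w\|_{H^s}\lesssim1$ and $\|Pw\|\lesssim t^{-1/2}=o(\Omega^{-s})$. Uniformly on $\mathcal G$, it follows that $\|w\|_{H^r}\to0$ and $\langle g,w\rangle=\Sigma+o(1)$.

By Lemma A.2(5), both $\langle u,g\rangle=\langle Au,A^{-1}g\rangle$ and $\langle e,w\rangle$ are $O(\Lambda^{p-s/4+1/16})=o(1)$. The derivative of $w$ is $-tR\dot Pw$, whose trace norm is $O(tm^{-1}k^p\Omega^{-s})=o(1)$. So (A.9) becomes
$$\mathbb E_t[G\zeta]=\mathbb E_t[\chi\,DG\cdot w]+o(1)\|G\|_\infty,\qquad G\in C^1_b .$$

Take $G_\theta=\phi\exp\{i\theta\zeta+(\theta^2-1)\Sigma/2\}$, for $0\le\theta\le1$. Then $DG_\theta\cdot w=i\theta\Sigma G_\theta+o(1)$, and so
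$$\partial_\theta\mathbb E_tG_\theta=\mathbb E_t[G_\theta(i\zeta+\theta\Sigma)]=o(1).$$
Thus $\mathbb E_t(G_1-G_0)\to0$. Lemma A.5(1), with $b\lesssim\Omega^s$ and $b'\lesssim1$, transfers this to $\mu$.

For the last claim, let $\xi_l=\omega_l^s\int Zf_l$. Take $\psi=yf_l$ and integrate over $y\sim N(0,c^{-2}I_d)$. The matrix $\int(I-\mathcal P(Z))f_l^2$ has trace $q\ge1$, so $\limsup_l\mathbb Ee^{-|\xi_l|^2/(2c^2)}\le c$. Hence $\limsup_l\mu(|\xi_l|\le c)\le2c$.

Now $\|Z\|_{H^\nu}^2=\sum\omega_l^{-p}|\xi_l|^2$, while $\sum\omega_l^{-p}=\infty$. On $\{Z\in H^\nu\}$, the $\omega_l^{-p}$-weighted proportion of indices with $|\xi_l|\le c$ therefore tends to one. Fatou's lemma gives $\mu(H^\nu)\le2c$, and $c$ is arbitrary. ∎

*Proof of Theorem 3.4.* We reveal the field gradually through noisy observations, a device known as stochastic localization (Eldan, 2013). Assume the $K_i$ are nonempty, and choose open sets $O_i\supset K_i$ with disjoint closures. Put
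$$\Gamma=\mathcal M\setminus(O_1\cup O_2),\qquad\Gamma_\rho=\{x:\operatorname{dist}(x,\Gamma)<1/\log(3+\rho)\},\quad\rho\ge0 .$$
For large $\rho$, choose smooth cutoffs $0\le\theta_\rho\le1$, equal to $1$ on $\Gamma_\rho$ and supported in $\Gamma_{\rho/2}$, with $\|\theta_\rho\|_{C^j}\lesssim\log^{2j}\rho$.

Let $\xi$ be a cylindrical Brownian motion on $L^2$, independent of $X$. Let $(\mathcal F_\rho)$ be the filtration generated by
$$dW_\rho=1_{\Gamma_\rho}X\,d\rho+d\xi_\rho.$$
Then $\mathcal F_\infty$ determines $X|_\Gamma$. Set $\rho_0=\Lambda^{2\nu-1/2}$.

*Step 1: finite penalty.* Under $\gamma$, the conditional law given $X|_\Gamma$ has Cameron–Martin space $\{h\in H^s:h|_\Gamma=0\}$. Since $A$ is a differential operator, this space is the orthogonal sum of its parts on $O_1$ and $O_2$. The exponent in (2.1) is additive over $O_1$, $O_2$ and $\Gamma$. So under $\mu_t$, the restrictions $X|_{O_1}$ and $X|_{O_2}$ are independent given $X|_\Gamma$. The noises on the three sets are independent, so the same holds given $\mathcal F_\infty$.

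*Step 2: linearization about an estimate.* Let $\theta=\theta_{\rho_0/2}$ and $\hat X=\Pi(4\theta W_{\rho_0/4}/\rho_0)$. Define
$$e_1=t\{F(X)-\mathcal P(\hat X)(X-\pi(\hat X))\}-\beta\nabla\mathcal E(X).$$
We claim that
$$\mathbb E_t\|e_1\|^2_{L^2(\Gamma_{\rho_0/2})}=o(\rho_0),\qquad\mathbb E_t\|e_1\|^2\lesssim t^2. \tag{B.2}$$
The second bound holds because $\mathcal P$ and $\pi$ are bounded.

For the first, (A.2) and linear growth show that the braces are $O(|X-\hat X|^2+|F|^2)$ everywhere. On $\Gamma_{\rho_0/2}$, the difference $X-\hat X$ is $(I-\Pi)(\theta X)$ plus a centered Gaussian field of pointwise variance $O(k^p/\rho_0)$. The contributions to the root mean square norm of $e_1$ are as follows.

* On $\mathcal G$, write $\theta X=\theta\bar X+\theta(X-\bar X)$. This shows that $(I-\Pi)(\theta X)$ obeys the bounds of Lemma A.2(1), up to powers of $\log\Lambda$. It contributes at most $\Lambda^{s/2+11p/8+o(1)}$.
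* The Gaussian field contributes $O(tk^p/\rho_0)=O(\Lambda^{7p/4+1/2})$.
* On $\mathcal G$, we have $t\|F\|\,\|F\|_\infty\lesssim\Lambda^{\nu-p/2}$ and $\|\beta\nabla\mathcal E\|\lesssim\Lambda^{5/4}$.

Each of these is $o(\Lambda^{\nu-1/4})$. The complement of $\mathcal G$ is handled by (A.1). This proves (B.2).

*Step 3: later observations add nothing.* Let $\phi\in C_b^1(L^2)$ and $c_\rho=\operatorname{Cov}_t(\phi,X\mid\mathcal F_\rho)$. The filtering equation (Fujisaki et al., 1972) states that $\mathbb E_t[\phi\mid\mathcal F_\rho]$ is a martingale with integrand $1_{\Gamma_\rho}c_\rho$ against the innovation process. Thus
$$\mathbb E_t\big(\mathbb E_t[\phi\mid\mathcal F_\infty]-\mathbb E_t[\phi\mid\mathcal F_{\rho_0}]\big)^2=\int_{\rho_0}^\infty\mathbb E_t\|c_\rho\|_{L^2(\Gamma_\rho)}^2\,d\rho. \tag{B.3}$$

Fix $\rho\ge\rho_0$. The log-likelihood is a linear function of $X$ minus $\frac12\int\varpi|X|^2$, where $\varpi=\int_0^\rho1_{\Gamma_{\rho'}}d\rho'$. Integration by parts under the conditional law gives
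$$(A+\varpi+t\mathcal P(\hat X))c_\rho=\mathbb E_t[\nabla\phi\mid\mathcal F_\rho]-\operatorname{Cov}_t(\phi,e_1\mid\mathcal F_\rho).$$
Add $\rho1_{\mathcal M\setminus\Gamma_{\rho/2}}c_\rho$ to both sides. The equation becomes $(A+U)c_\rho=e_2$, with a matrix potential $U\ge\rho/2$ everywhere.

Let $h=(\theta_\rho+\rho^{-1/(4s)})^{8s}$ and $\delta=\rho^{1/(4s)}\log^2\rho$. Then $|\nabla^jh^{\pm1}|\lesssim\delta^jh^{\pm1}$. For $v=hc_\rho$, the Leibniz rule and interpolation give
$$\langle Ac_\rho,h^2c_\rho\rangle\ge\|v\|_{H^s}^2-C\sum_{\substack{0\le i,j\le s\\ i+j<2s}}\delta^{2s-i-j}\|v\|_{H^i}\|v\|_{H^j}\ge-C\delta^{2s}\|v\|^2 .$$
Since $\delta^{2s}=o(\rho)$, pairing the equation with $h^2c_\rho$ yields $\|hc_\rho\|\lesssim\rho^{-1}\|he_2\|$.

The weight $h$ is bounded, is at least $1$ on $\Gamma_\rho$, and equals $\rho^{-2}\le1/t$ off $\Gamma_{\rho/2}$. By (B.2), $\mathbb E_t\|he_2\|^2=o(\rho_0)$ uniformly in $\rho\ge\rho_0$. So (B.3) tends to zero.

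*Step 4: passage to the limit.* Let $\phi_i\in C_b^1(L^2)$ depend only on the restriction to $O_i$. Steps 1 and 3 give
$$\mathbb E_t|\operatorname{Cov}_t(\phi_1,\phi_2\mid\mathcal F_{\rho_0})|\to0. \tag{B.4}$$

By Lemma A.5(1) and Kantorovich duality, there is a coupling of $X\sim\mu_t$ and $Z\sim\mu$ with $\mathbb E\min(1,\rho_0^{1/2}\|X-Z\|)\to0$. Given the two fields, the laws of their observations up to time $\rho_0$ are within $\rho_0^{1/2}\|X-Z\|$ in total variation. The observations can therefore be coupled to agree with probability tending to one. Under this coupling, the conditional expectations of $\phi_1$, $\phi_2$ and $\phi_1\phi_2$ for the two fields differ by $o(1)$ in $L^1$.

So (B.4) also holds under $\mu$. Since $\rho_0\to\infty$, martingale convergence shows that $Z|_{O_1}$ and $Z|_{O_2}$ are independent given $\mathcal F_\infty$.

This independence persists if we also condition on $Z$ over $O_1\setminus K_1$ and over $O_2\setminus K_2$. Given $Z$ off $K_1\cup K_2$, the observations off $K_1\cup K_2$ are independent noise. The set $K_i$ is observed only for a finite time, so its observations contribute a strictly positive likelihood that depends on $Z|_{K_i}$ alone. Dividing a product law by two such factors leaves a product law. This proves the theorem. ∎

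## Appendix C. Proof for Section 4

*Proof of Theorem 4.1.* Choose $r\in(\max(j,4p),\nu)$ and $t=n$, so that $n\Lambda^{-2\nu}=\Lambda^p$. By our assumptions, the Hellinger distance between the laws of $(x_i,Y_i)$ is comparable to the $L^2$ distance between maps. Also, Kullback–Leibler neighborhoods contain $L^2$ balls of comparable radius. We verify three conditions.

* By (B.1), $\mu\{\|Z-u_0\|\le C\Lambda^{-\nu}\}\ge e^{-C\Lambda^p}$.
* For any $K_0$, Lemmas A.1 and A.5(2) give $C_1$ such that $\mathcal S=\{|Z|_\Lambda\le C_1\Lambda^{p/2}\}$ satisfies $\mu(\mathcal S^c)\le2e^{-K_0\Lambda^p}$.
* Every element of $\mathcal S$ is within $C_1\Lambda^{-\nu}$ in $L^2$ of the $H^s$ ball of radius $C_1\Lambda^{p/2}$. That ball has $L^2$ metric entropy $O((\Lambda^{p/2+\nu})^{p/s})=O(\Lambda^p)$ at radius $\Lambda^{-\nu}$.

With $K_0$ large, these are the prior mass, remaining mass and entropy conditions of Ghosal and van der Vaart (2017, Theorems 8.9 and 8.20). The posterior therefore concentrates on $\mathcal S\cap\{\|Z-u_0\|\le C\Lambda^{-\nu}\}$. On this set,
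$$\|Z-u_0\|_{H^j}^2\le\Lambda^{2j}\|Z-u_0\|^2+\Lambda^{2j-2s}|Z-u_0|_\Lambda^2\lesssim\Lambda^{2j-2\nu}.$$
Since $\Lambda=n^{1/(2\nu+p)}$, this is the stated rate. ∎
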